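# Learning to Optimize with a Unit Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares shadow-price learning in concave linear-quadratic problems whose single state variable follows a random walk under the optimal rule. The permanent-income model is the leading example. The transition law is known, shocks are i.i.d. and sub-Gaussian with a positive density, and the agent keeps its perceived shadow price decreasing in the state. The optimum is E-stable for every discount factor $\beta$. If $\beta<8/9$, the agent learns to optimize almost surely. If $\beta>8/9$, any initial error leads with positive probability to mistakes that grow without bound. For every $\beta>1/2$, any initial error almost surely destroys the $\sqrt t$ growth of the random walk, and we find the exponents that replace it.

## Outline

- Introduction
- Literature
- Shadow-price learning
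- Learning to optimize with a unit root
- Application to the permanent-income model, and Euler-equation learning
- Application to tax smoothing
- Conclusions
- Appendix: proof of the theorem

## Introduction

- Evans and McGough propose that agents solve two-period problems using least-squares forecasts of shadow prices. In linear-quadratic (LQ) problems, with a projection facility, they show that this *shadow-price (SP) learning* converges to optimal behavior.

- Their argument is an instance of the E-stability principle: real-time learning is governed by a differential equation in beliefs. The method needs the second moments of the regressors to settle down.

- In some of the best-known LQ problems they do not. Optimal smoothing makes wealth a random walk in Hall's permanent-income model, and debt a random walk in Barro's model of taxation. Because the unit root comes from the agent's own decisions, every error in beliefs moves it.

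- We determine the long-run behavior of SP-learning in one-state problems of this kind. The results are global in initial beliefs. We assume a known transition law, regular i.i.d. shocks, and a safeguard on the sign of the perceived slope.

- The main finding is that E-stability does not decide whether the agent learns. The optimum is always E-stable, but learning is guaranteed only for impatient agents, and the dividing line is $\beta=8/9$.

- Even successful learning need not deliver the optimizing model's long-run predictions. If $\beta>1/2$, an agent who starts with an error and learns the optimal rule has a state whose sample variance grows like $t^{(1-\beta)/\beta}$, rather than like $t$.

## Literature on least-squares learning and unit roots

- Evans and McGough (CDMA workshop, 2013; working paper, 2018), "Learning to Optimize." The learning rule is theirs. Our problems fall outside the stationary setting of their convergence argument.

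- Ljung (IEEE TAC, 1977), Marcet and Sargent (JET, 1989), Evans and Honkapohja (2001). These develop the differential-equation method and the E-stability principle.

- Marcet and Sargent (1995), Chevillon and Mavroeidis (J. Econometrics, 2017). Expectational feedback above $1/2$ slows least-squares learning and can produce long memory. Our threshold $1/2$ has the same origin.

- Davies and Shea (JEDC, 2010) study learnability in a current-account model with a unit root. This is the closest work in subject. We know of no earlier almost-sure classification of real-time learning with an endogenous unit root, and no earlier appearance of the threshold $8/9$.

- Lai and Robbins (Adv. Appl. Math., 1982), and Kaji, Kandori and Yamamoto (arXiv:2611.39026). Learning can fail in a correctly specified model because actions become uninformative. In the failure found here, the variation of the regressor grows without bound.

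- From econometrics we borrow the least-squares recursions used by Lai and Wei (Ann. Statist., 1982), and the telescoping identity for unit-root regressions, as in Phillips (Econometrica, 1987).

## Shadow-price learning

The agent's problem is

$$\max\ E_0\sum_{t\ge0}\beta^t r(x_t,u_t)\quad\text{s.t.}\quad x_{t+1}=A_0+Ax_t+Bu_t+\varepsilon_{t+1},$$

with $E_0\sum\beta^tx_t^2<\infty$. The state and control are scalars, $0<\beta<1$, $B\neq0$, and $r$ is a concave quadratic polynomial. The agent knows $A_0,A,B$.

**Assumption 1.** Bellman's equation has a strictly concave quadratic solution $V$, and the associated optimal rule gives $E_tx_{t+1}=x_t$.

**Assumption 2.** The shocks are i.i.d., with mean zero, variance one and an everywhere positive density. For some $C$, $Ee^{s\varepsilon}\le e^{Cs^2}$ for all real $s$.

The unit variance is a normalization, and Gaussian shocks qualify.

At date $t\ge t_0$ the agent has observations $(x_s,\lambda_s)$, $0\le s<t$, on the state and its shadow price. It fits $\lambda=H_{0,t}+H_{1,t}x$ by least squares.

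The agent believes in diminishing marginal value. Fix any $\eta\in(0,-V'')$. The forecast rule $\hat\lambda_t(\cdot)$ is the line through the sample means with slope $\min(H_{1,t},-\eta)$. This *safeguard* is our only projection facility, and we will show that it binds only finitely often.

The control and the new observation come from the two first-order conditions

$$r_u+\beta B\,\hat\lambda_t(E_tx_{t+1})=0,\qquad \lambda_t=r_x+\beta A\,\hat\lambda_t(E_tx_{t+1}).$$

Prior beliefs are represented by an *initial sample*, consisting of the first $t_0$ observations and $x_{t_0}$. It is arbitrary, except that $x_0,\dots,x_{t_0-1}$ are not all equal and $H_{1,t_0}\le-\eta$.

## Learning to optimize with a unit root

Define the agent's *mistake* as $m_t=E_tx_{t+1}-x_t$, and put $\kappa=(1-\beta)/\beta$. All problems in our class reduce to one recursion.

**Proposition 1.** *There are constants $k>0$ and $\bar b\in(0,\kappa)$ such that $\lambda_t=V'(x_t)+km_t$, and the decision at date $t$ loses $km_t^2/2$ in value. Use the first formula to define $m_s$ in the initial sample. Let $\bar x_t,\bar m_t$ be sample means over $s<t$, let $b_t$ be the slope in the regression of $m_s$ on $(1,x_s)$, and let $\tilde b_t=\min(b_t,\bar b)$. Then*

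$$m_t=\frac{\beta\,[\bar m_t+\tilde b_t(x_t-\bar x_t)]}{1-\beta\tilde b_t},\qquad x_{t+1}=x_t+m_t+\varepsilon_{t+1}.\tag{1}$$

*Proof.* Write $m=A_0+Ax+Bu-x$. By Assumption 1,

$$r(x,u)+\beta V(x+m)-V(x)=\text{const}-km^2/2$$

for some $k>0$. Put $\hat\lambda_t=V'+k\theta_t$. Differentiating the identity in $u$ and $x$ turns the first-order conditions into $m_t=\beta\theta_t(x_t+m_t)$ and $\lambda_t=V'(x_t)+km_t$.

Since $V'$ is affine, $\theta_t(x)=\bar m_t+\tilde b_t(x-\bar x_t)$, where $\bar b=(v-\eta)/k$ and $v=-V''$. This gives (1). In the variables $(x,x+m)$, the Hessian of $r$ has determinant $v[k(1-\beta)-\beta v]\ge0$. Hence $\bar b<v/k\le\kappa$. ∎

The T-map sends a perceived line $\theta$ with slope $b$ to $\beta\theta/(1-\beta b)$. Its derivative at the optimum is $\beta I$, so **the optimum is E-stable for every $\beta$**.

We say that the agent *learns to optimize* if $m_t\to0$ and $(H_{0,t},H_{1,t})$ converges to the coefficients of $V'$. There is an *initial error* if the line fitted at $t_0$ differs from $V'$. Without one, the agent is optimal forever.

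Let $\sigma_t^2$ be the sample variance of the state and $W_t=\sum_{t_0<s\le t}\varepsilon_s$. For $\beta\ge8/9$ define

$$q=\frac{\beta+\sqrt{\beta(9\beta-8)}}{4(1-\beta)}\ \ge\ 2 .$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and consider safeguarded SP-learning from any initial sample.*

*(a) If $\beta\le1/2$, the agent learns to optimize almost surely. If $\beta<1/2$, then also $\sum m_t^2<\infty$ and $x_t=W_t+o(\sqrt t)$ almost surely.*

*(b) If $\beta>1/2$ and there is an initial error, then almost surely exactly one of the following occurs.*

- ***Anchoring.*** *The agent learns to optimize, $\sigma_t^2/t^{\kappa}$ has a finite positive limit, and $|x_t|\le t^{\kappa/2+o(1)}$.*
- ***Runaway,*** *which requires $\beta\ge8/9$. The slope $H_{1,t}$ converges to $V''$, but $|x_t|=t^{q+o(1)}$, and both $|m_t|$ and $|H_{0,t}|$ equal $t^{q-1+o(1)}$.*

*(c) If $\beta>8/9$ and there is an initial error, runaway to $+\infty$ and runaway to $-\infty$ each have positive probability. Moreover, along some sequence of initial samples the length tends to infinity, the largest mistake and the initial error tend to zero, and the probability of runaway tends to one.*

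The proof is in the Appendix. Two informal calculations show where the exponents come from.

- Suppose the slope error makes the state mean-reverting. Least squares shrinks $|b_t|$ like $(t\sigma_t^2)^{-(1-\beta)}$, while mean reversion makes $\sigma_t^2$ of order $1/|b_t|$. Together these give $\sigma_t^2\asymp t^\kappa$.

- Suppose instead that $x_t=t^p$, so that $m_t\approx pt^{p-1}$. Regressing $m$ on $(1,x)$ and substituting in (1) gives $f(p)=0$, where
$$f(p)=\beta(p-1)-2(1-\beta)p^2 .$$
This quadratic has real roots exactly when $\beta\ge8/9$, and $q$ is the larger one.

Theorem 2 has three consequences.

- Given an initial error, the agent learns with probability one if $\beta<8/9$, and with probability less than one if $\beta>8/9$.
- For $\beta>8/9$, accurate beliefs and a small gain are not enough to make convergence likely.
- A runaway path grows only polynomially, so $\sum\beta^tx_t^2<\infty$ along it. The failure is not a Ponzi scheme.

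## Example: SP-learning in the permanent-income model

Following Hall (JPE, 1978), a household with wealth $x_t$ solves

$$\max\ -\tfrac12E_0\sum\beta^t(c_t-c^*)^2\quad\text{s.t.}\quad x_{t+1}=\beta^{-1}(x_t-c_t)+\bar w+\varepsilon_{t+1}.$$

Assumption 1 holds with $V''=-(1-\beta)$ and $k=\beta$. Under learning,

$$c_t=(1-\beta)x_t+\beta\bar w-\beta m_t .$$

Here $\lambda_t=c^*-c_t$. So the household in effect regresses consumption on wealth and sets $c_t=\hat E_tc_{t+1}$. This is **Euler-equation learning**, and Theorem 2 covers it too.

Suppose there is an initial error.

- At $\beta=0.8$ the household learns the optimal rule. Yet the sample standard deviation of consumption grows like $t^{1/8}$, against $t^{1/2}$ in Hall's model.
- At $\beta=0.96$ it grows either like $t^{0.02}$ or like $t^{10.9}$, with exponents rounded. The second case has positive probability.

## Example: SP-learning and tax smoothing

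In a quadratic version of Barro (JPE, 1979), a government chooses taxes $u_t$ to minimize $E_0\sum\beta^tu_t^2$. Debt follows $x_{t+1}=\beta^{-1}(x_t-u_t)+\bar g+\varepsilon_{t+1}$.

Assumption 1 again holds. If $\beta>8/9$, any initial error about the marginal cost of debt leads with positive probability to debt that grows faster than $t^2$.

## Conclusions

- In one-state LQ problems with an endogenous unit root, E-stability does not guarantee that agents learn to optimize. The guarantee holds below $\beta=8/9$ and fails above it.
- For $\beta>1/2$, learning the optimal rule does not restore the random walk's growth rate.
- We have not determined whether runaway has positive probability at $\beta=8/9$, or how large its probability is in general for $\beta>8/9$.
- Several state variables, an estimated transition law, and projection facilities that also restrict the intercept are not covered.

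## Appendix: proof of Theorem 2

### Notation and standard tools

Put $a=1-\beta$, $\ell=\log t$ and $g=t/(t+1)$. We omit the subscript $t$ and write $\Delta$ for a forward difference. With sums over $s<t$, define

$$Q=\sum(x_s-\bar x)^2,\quad M=\sum m_s,\quad P=\sum(x_s-\bar x)m_s,\quad L=\sum m_s^2 .$$

Thus $\sigma^2=Q/t$ and $b=P/Q$. Let $D=x_t-\bar x$ and $e=\bar m+bD$. The scaled variables are

$$\xi=D/\sigma,\quad y=\bar x/\sigma,\quad U=M/\sigma,\quad S=tb=P/\sigma^2,\quad \nu=\sqrt t/\sigma .$$

The explained sum of squares is

$$G=M^2/t+P^2/Q=(U^2+S^2)/\nu^2\le L .$$

Recursion (1) is invariant under translation of $x$. We choose the origin so that $x_{t_0}=M_{t_0}$, which gives $x_t=M_t+W_t$ for $t\ge t_0$.

With $h=(1+\xi^2)/t$, the least-squares updates are

$$\begin{gathered}\Delta\bar x=\frac D{t+1},\quad \Delta Q=gD^2,\quad \Delta P=gD(m-\bar m),\quad D_{t+1}=gD+m+\varepsilon_{t+1},\\ \Delta b=\frac{gD(m-e)}{Q_{t+1}},\qquad \Delta G=m^2-\frac{(m-e)^2}{1+h}.\end{gathered}\tag{2}$$

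When the safeguard is slack, $m=\beta e/(1-\beta b)$, so

$$\Delta G=m^2\Big[1-\frac{(\kappa-b)^2}{1+h}\Big].\tag{3}$$

Asymptotic statements hold almost surely for large $t$. Positive constants $c,C$ may depend on the path and change between lines. We write $X\lesssim Y$ if $|X|\le\ell^CY$, and $X\gtrsim Y$ if $X\ge\ell^{-C}Y$. A sequence is *negligible* if it is $O(\ell^{-j})$ for every $j$.

We use three standard results.

- **(T1)** (Chow, Ann. Math. Statist., 1965, with Kronecker's lemma.) Let $\phi_s$ be adapted and $\Sigma_t=\sum_{s<t}\phi_s^2$. Then $\sum_{s<t}\phi_s\varepsilon_{s+1}$ converges where $\Sigma_\infty<\infty$, and is $O(\sqrt{\Sigma_t}\log\Sigma_t)$ elsewhere.
- **(T2)** (Robbins and Siegmund, 1971.) A nonnegative adapted sequence with $\sum(E_tX_{t+1}-X_t)^+<\infty$ has a finite limit.
- **(T3)** (Benaïm, Séminaire de Probabilités XXXIII, 1999.) Suppose $\Delta X=F(X)/t$ plus terms whose sum converges, and $X_t$ stays in a compact subset of an open set on which $F$ is smooth. Then the limit set of $X_t$ is connected and invariant under $\dot X=F(X)$.

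### Two estimates valid for every $\beta$

**Lemma 1.** *We have $Q\ge t/5$, $L=O(Q_{t+1})$, and*

$$U=\xi+y+O(\nu\ell),\qquad 2S=\xi^2-y^2-(1+o(1))\Big(\nu^2+\frac L{\sigma^2}\Big)+O(\nu\log Q).\tag{4}$$

*The last error term may be replaced by $O(\ell^3)$.*

*Proof.* The first formula follows from $x=M+W$ and $W^2=O(t\ell)$.

Let $R=\sum_{t_0\le s<t}(m_s+\varepsilon_{s+1})^2$. By (T1) and the strong law, $R=(1+o(1))(t+L)$. Also $R\le4Q_{t+1}$, which gives the two bounds involving $Q$.

Sum $2(x_s-\bar x)(x_{s+1}-x_s)$ by telescoping. Our choice of origin cancels the terms linear in $\bar x$, leaving

$$2P=D^2-\bar x^2-R-2N+\text{const},\qquad N=\sum_{t_0\le s<t}(x_s-\bar x)\varepsilon_{s+1}.$$

Now $\Delta N=gD\varepsilon_{t+1}-DW/(t+1)$. By (T1), the first terms sum to $O(\sqrt Q\log Q)$. By Cauchy–Schwarz, the second terms sum to $O(\ell\sqrt Q)$. Dividing by $\sigma^2$ gives (4).

Finally, $Q=t^2/\nu^2$ implies $\nu\log Q\le2\nu\ell+1\le\nu^2/\ell+\ell^3+1$. ∎

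**Lemma 2.** $\xi=O(\ell^3)$.

*Proof.* Put $\chi=\xi^2/t$, $\delta=(\bar x^2+t)/Q$ and $d=\min(1,\chi+\delta)$. Since $(x_0-\bar x)^2\le Q$, we have $\delta\le8$, and so $\delta\le8d$.

By (1), (2) and (4), $\xi_{t+1}=\zeta+\varepsilon_{t+1}/\sigma_{t+1}$. Here $\zeta$ and $\sigma_{t+1}$ are known at $t$, $\sigma_{t+1}^{-2}\le2\delta$, and

$$|\zeta|\le(\rho+C/t)|\xi|+C\ell\sqrt{\delta/t},\qquad \rho=(1-\beta\tilde b)^{-1}(1+\chi)^{-1/2}.$$

Suppose $|\xi|\ge\ell^2$. Divide (4) by $t$ and use $L\ge b^2Q$ to obtain

$$2b+(1-o(1))(b^2+\delta)\le(1+o(1))\chi .\tag{5}$$

We claim that $\rho\le1-cd$.

- If $b\le0$, then $\rho\le1-c\min(1,|b|+\chi)$, and (5) gives $\delta\le C(|b|+\chi)$.
- If $b>0$, put $j=\sqrt{1+\chi}-1$. Then (5) gives $\delta\le2\chi$ and $b\le(1+o(1))j$. Also $(1-\beta\tilde b)^{-1}\le1+\gamma b$, where $\gamma=\beta/(1-\beta\bar b)<1$. Hence $\rho\le(1+(\gamma+o(1))j)/(1+j)\le1-c\min(1,\chi)$.

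This proves the claim. Since $d\ge\ell^4/t$, it follows that $|\zeta|\le(1-cd)|\xi|$. Convexity of $\log\cosh$ and Assumption 2 then give

$$\log E_t\cosh\xi_{t+1}\le(1-cd)\log\cosh\xi+Cd\le\log\cosh\xi .$$

If instead $|\xi|<\ell^2$, then $|\zeta|\le C\ell^2$. So in both cases $E_t\cosh\xi_{t+1}\le\cosh\xi+\exp(C\ell^2)$. By (T2), $\exp(-\ell^3)\cosh\xi$ is bounded. ∎

The two lemmas give

$$-2S=y^2+(1+o(1))(\nu^2+L/\sigma^2)+O(\ell^6),\qquad U^2=O\big(\ell^2(|S|+\ell^6)\big).\tag{6}$$

In particular $b\le C\ell^6/t$, so the safeguard is eventually slack. Moreover $h=O(\ell^6/t)$, $b^2\le L/Q=O(1)$, and $\Delta S\lesssim(1+|S|)/t$.

### Proof of part (a)

Let $\kappa\ge1$. The bracket in (3) is at most $1-\kappa^2+C\ell^6/t$. By Cauchy–Schwarz, $m^2\le Ce^2\le ChG$. Hence $\Delta G\le C\ell^{12}G/t^2$, so $G$ is bounded and $m,\bar m,b\to0$.

By (6), $\bar x^2/Q\le2|b|+o(1)$. Therefore $(b\bar x)^2\le G\bar x^2/Q\to0$, and the intercept error $k(\bar m-b\bar x)$ vanishes.

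If $\kappa>1$, summing (3) gives $L_\infty<\infty$. This implies $M=o(\sqrt t)$. ∎

### Proof of part (b)

From now on $\beta>1/2$, so $\kappa<1$.

**Lemma 3.** *Either anchoring occurs or $S\lesssim1$.*

*Proof.* Call a date *deep* if $S\le-\ell^{10}$. Put $J=\bar x^2+t+L$ and $a_t=1-\beta/(1-\beta b)$. At deep dates $a\le a_t=a+O(|b|)$, and (2) and (6) give

$$-2P=(1+o(1))J,\qquad \Delta\log|b|=-a_t\,\Delta\log Q+O\big(\ell^4|S|^{-1/2}/t\big).\tag{7}$$

The last error comes from the term $\xi U/(tS)$, and is $o(1/t)$.

Next, $\Delta J\le2|\bar xD|/t+D^2/t^2+1+2\bar m^2+2b^2D^2$. At deep dates

$$D^2/J=o(1),\qquad \bar m^2/J=O(\ell^2/t^2),\qquad b^2D^2/J=O(|b|)\,\Delta\log Q .$$

Since $J\ge t$, we get $\Delta\log J\le(1+o(1))/t+O(|b|)\,\Delta\log Q$.

Consider intervals $[T,t]$ of deep dates on which $\sup|b|\to0$ as $T\to\infty$. There (7) gives $\Delta\log|P|=(\beta+o(1))\Delta\log Q+o(1/t)$. Sum this and compare with the bound on $J$. Then use (7) once more. The result is

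$$\begin{aligned}\log(Q_t/Q_T)&\le(1/\beta+o(1))\log(t/T)+o(1),\\ \log(S_t/S_T)&\ge(1-\kappa-o(1))\log(t/T)-o(1).\end{aligned}\tag{8}$$

*Case 1: infinitely many dates are not deep.* At those dates $S\lesssim1$ by (6). Let $[T,T']$ be a late maximal interval of deep dates. At both ends $|S|\sim\ell^{10}$.

By (7), $\Delta|b|^{1/2}\le C\ell^4t^{-3/2}$, so $|b|\le C(\log T)^{10}/T$ throughout the interval. Thus (8) applies. Since

$$\log(S_{T'}/S_T)\le 10\log(T'/T)/\log T+o(1),$$

it forces $T'/T\to1$. Hence $S\lesssim1$ at deep dates too.

*Case 2: all late dates are deep.* From (7) and $Q\ge t/5$ we get $|b|\le t^{-a+o(1)}$. So (8) applies, and gives $Q\le t^{1/\beta+o(1)}$ and $|S|\ge t^{1-\kappa-o(1)}$.

The error in (7) and the terms $(a_t-a)\Delta\log Q$ are now summable. Hence $|b|Q^a=|P|Q^{-\beta}$ has a finite positive limit.

By Lemma 2 and (2), $|D|$ and $|\bar x|$ are at most $t^{\kappa/2+o(1)}$. Therefore $\bar m=(x-W)/t\to0$ and $b^2D^2\lesssim Q^{2\beta-1}/t\le t^{-\kappa+o(1)}$. So $m\to0$ and $J\sim t$.

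Now (7) gives $-2P\sim t$, and so $Q\sim Ct^{1/\beta}$. Thus $\sigma^2\sim Ct^\kappa$, $b=O(t^{-\kappa})$ and $b\bar x\to0$. This is anchoring. ∎

For the rest of part (b), assume an initial error and work on the event $S\lesssim1$. By (6), $y,\nu,U\lesssim1$ there.

**Lemma 4.** *The sequence $\nu$ is negligible, and $G\to\infty$. After changing the signs of $(x,m,\varepsilon)$ if necessary, $U\gtrsim1$ and $y\gtrsim1$. Up to negligible terms,*

$$U=\xi+y,\qquad 2S=\xi^2-y^2 .\tag{9}$$

*Proof. Step 1: $G$ never vanishes.* We have $G=0$ exactly when the vector $\sum_{s<t}m_s(1,x_s)$ is zero. A nonzero vector can be cancelled at date $t$ only if it equals $-m_t(1,x_t)$.

For $t>t_0$ this has probability zero, because $x_t$ has a conditional density. At $t_0$ it would give $G=-me\le0$, contrary to the initial error.

*Step 2: $G$ grows faster than every power of $\ell$.* By (3), $\Delta G=(1-\kappa^2+o(1))m^2$. So $G$ is eventually nondecreasing, and $L=O(G)$. Since $x=M+W$ and $M^2\le tL$, we have $\sigma^2\lesssim tG$. Conversely $tG=\sigma^2(U^2+S^2)\lesssim\sigma^2$. Thus

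$$Q\lesssim t^2G\lesssim Q .\tag{10}$$

We claim that, for a large constant $K$ and late dates $t_1<t_2<t_3$,

$$t_2\ge Kt_1\ \text{ and }\ Q_{t_3}\ge KQ_{t_2}\quad\Longrightarrow\quad G_{t_3}\ge(1+1/K)G_{t_1}.$$

Suppose not. Then $L_{t_3}-L_{t_1}\le CG_{t_1}/K$, with $C$ independent of $K$. For $t_2\le t\le t_3$,

$$M_t^2/t\le2M_{t_1}^2/t+2(L_t-L_{t_1})\le CG_{t_1}/K .$$

Since $\Delta(L-M^2/t)=g(m-\bar m)^2$, it follows that $\sum_{t_2\le t<t_3}g(m-\bar m)^2\le CG_{t_1}/K$. By (2) and Cauchy–Schwarz,

$$P_{t_3}^2/Q_{t_3}\le2P_{t_2}^2/Q_{t_3}+CG_{t_1}/K\le CG_{t_1}/K .$$

So $G_{t_3}\le CG_{t_1}/K$. For large $K$ this contradicts monotonicity, which proves the claim.

By (10) and monotonicity, we may take $t_2=\lceil Kt_1\rceil$ and $t_3=\lceil t_1(\log t_1)^C\rceil$. Iterating gives $\log G\ge c\ell/\log\ell$. Hence $\nu^2\lesssim1/G$ is negligible.

*Step 3.* As $L/\sigma^2\lesssim1/t$, (4) now gives (9). By (10), $U^2+S^2\gtrsim1$. By (9), $2S-U(\xi-y)$ is negligible. Therefore $|U|\gtrsim1$.

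Since $\Delta U\lesssim1/t$, the sign of $U$ is eventually constant, say positive. Then $x=(\xi+y)\sigma\gtrsim\sigma$. By Lemma 2, $\sigma_s\sim\sigma_t$ for $t-t/\ell^7\le s\le t$. Summing $x_s$ over those dates gives $y\gtrsim1$. ∎

Let $X=(\xi,U,S)$. Expanding (2) gives

$$\Delta X=F(X)/t+(\varepsilon_{t+1}/\sigma_{t+1},0,0),\qquad \Delta\log\sigma=(\xi^2-1)/(2t),\tag{11}$$

up to remainders $\lesssim t^{-2}$. The vector field $F$ is

$$\begin{aligned}\dot\xi&=\beta(U+S\xi)-\xi(1+\xi^2)/2,\\ \dot U&=\beta(U+S\xi)-U(\xi^2-1)/2,\\ \dot S&=S-a\xi(U+S\xi).\end{aligned}$$

Apart from the shock, the exact recursion is a smooth function of $(X,1/t)$ while the safeguard is slack. So on bounded sets of $X$ the remainders and their derivatives are $O(t^{-2})$, with deterministic constants. The same expansion gives $y$ the drift $\dot y=\xi-y(\xi^2-1)/2$, with no shock term.

Define

$$p=\xi/y,\qquad \Phi=S\,y^{-2a}.$$

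**Lemma 5.** *Necessarily $\beta\ge8/9$. Moreover $\Phi\gtrsim1$ and $p-1\gtrsim1$.*

*Proof.* Let $n=y^{2\beta}(1+p)/2$. By Lemma 4, $n\gtrsim1$ and $n,p,\Phi\lesssim1$. Up to negligible terms, (9) and (11) give

$$\Phi=n(p-1),\qquad t\,\Delta\Phi=y^{-2a}(\beta S-a\xi U-2apS)=nf(p).\tag{12}$$

For $9\beta-8<\alpha<\beta$,

$$\max_p\,[f(p)-\alpha(p-1)]=\frac{(\beta-\alpha)^2}{8a}-(\beta-\alpha)<0 .$$

Hence $t\,\Delta\Phi\le\alpha\Phi-\ell^{-C}$.

First take $\alpha>0$, and let $\pi_t=\prod_{1\le s<t}(1+\alpha/s)\asymp t^\alpha$. The ratio $\Phi/\pi$ tends to zero, and falls by at least $\ell^{-C}/(t\pi_{t+1})$ at each step. Summing these decrements from $t$ onward gives $\Phi\gtrsim1$. By (12), $p-1\gtrsim1$.

If $\beta<8/9$, we may also take $\alpha<0$. Then $\Phi\le Ct^\alpha$, a contradiction. ∎

For $\beta\ge8/9$ the roots of $f$ satisfy $1<q_-\le q$. Each root $p$ gives a rest point of $F$, with $\xi=\sqrt{2p+1}$, $y=\xi/p$, and $U,S$ as in (9). Write $X^-$ for the one at $q_-$ and $X^+$ for the one at $q$.

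**Lemma 6.** *$X_t$ converges to $X^-$ or $X^+$. If $\beta>8/9$, then $X^+$ is a hyperbolic sink, while $X^-$ has one positive and two negative eigenvalues.*

*Proof.* Along the flow of $F$, the function $Z=S-U\xi+U^2/2$ satisfies $\dot Z=-(\xi^2-1)Z$. With $y=U-\xi$, the invariant surface $Z=0$ is the surface (9).

On the part where $\xi>y>0$, use the coordinates $p$ and $\omega=\beta p(p-1)y^2/[2(p-\beta)]$. Differentiation gives

$$\dot p=(1+p)(p-\beta)(\omega-1),\qquad \frac{\dot\omega}\omega=\frac{f(p)}{\beta(p-1)}-\psi(p)\dot p,$$

where

$$\psi(p)=\frac1{p-\beta}-\frac1p+\frac\kappa{p-1}+\frac1{\beta(p+1)}>0 .$$

At a rest point the planar Jacobian has negative trace, and its determinant has the sign of $-f'(p)$. The third eigenvalue is $-2p$. This proves the statement about eigenvalues.

Define

$$\Lambda=\omega-\log\omega+\Psi(p),\qquad \Psi'(p)=-\frac{f(p)}{\beta(p^2-1)(p-\beta)} .$$

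Then $\Psi(1+)=-\infty$, $\Psi(\infty)=\infty$, and

$$\dot\Lambda=-\psi(p)(1+p)(p-\beta)(\omega-1)^2\le-\kappa(\omega-1)^2 .$$

Now evaluate $\Lambda$ along the actual sequence $(\xi_t,y_t)$. By Lemmas 4 and 5, its first two derivatives there are $\lesssim1$. Also $|\varepsilon_t|\le\ell$ eventually, and $\sum\ell^C/\sigma^2=\sum\ell^C\nu^2/t<\infty$ for every $C$. Taylor's formula and (T1) therefore show that $\sum(\Delta\Lambda-\dot\Lambda/t)$ converges. So $\Lambda$ either converges or tends to $-\infty$.

If $\Lambda\to-\infty$, then $p\to1$. By (12), $\Delta\log\Phi\le-1/t$ eventually, contradicting Lemma 5.

Hence $\Lambda$ converges and $\sum(\omega-1)^2/t<\infty$. Dates with $|\omega-1|\le1/2$ are then separated by gaps of $o(1)$ in $\log t$. At those dates $(p,\omega)$ lies in a fixed compact subset of $(1,\infty)\times(0,\infty)$. Near that set the drift is bounded, and the shock terms have a convergent sum. So the path eventually stays in a compact neighborhood of the set.

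By (T3), the limit set is connected and invariant. Since $\Lambda$ is constant on it, $\omega=1$ there, and invariance gives $f(p)=0$. ∎

**Lemma 7.** *If $\beta>8/9$, convergence to $X^-$ has probability zero.*

*Proof.* Write the last two equations of $F$ as $\dot w=\Gamma(\xi)w$, where $w=(U,S)^\top$ and

$$\Gamma(\xi)=\begin{pmatrix}\beta-(\xi^2-1)/2&\beta\xi\\-a\xi&1-a\xi^2\end{pmatrix}.$$

We first show that the $\xi$-axis is not in the stable subspace at $X^-$. Otherwise the unstable left eigenvector has the form $(0,l)$. Then $l\,\Gamma'w=0$, and $l\,\Gamma$ is a nonzero multiple of $l$. Since $\Gamma w=0$, we get $lw=0$. So $\Gamma'w$ is parallel to $w$, which means

$$aU^2-(2\beta-1)\xi US+\beta S^2=0 .$$

But $\Gamma w=0$ also implies

$$a\xi U^2-(\beta-\tfrac12)(\xi^2-1)US+\beta\xi S^2=0 .$$

Together these give $(\beta-\frac12)(\xi^2+1)US=0$, which is false.

Put $\gamma=(q_--1)/2$ and $z=t^{1+\gamma}/\sigma$. If $X_t\to X^-$, then $z\to0$ by (11). Fix a late date $T$ and all shocks other than $\varepsilon_T$, with $|\varepsilon_t|\le\log t$ for $t>T$.

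Within distance $\epsilon$ of $(X^-,0)$, the one-step map for $(X,z)$ has derivative

$$I+t^{-1}\big[\operatorname{diag}(DF(X^-),-\gamma)+O(\epsilon)+o(1)\big].$$

Changing $\varepsilon_T$ moves $(X_T,z_T)$ along the $\xi$-axis. For small $\epsilon$ and large $T$, that axis lies in a cone around the unstable direction which these maps preserve. Within the cone, the unstable component grows by a factor of at least $1+c/t$ at each step.

So at most one value of $\varepsilon_T$ keeps the path within $\epsilon$ of $(X^-,0)$ from $T$ onward. This event has probability zero by Fubini's theorem. Take the union over $T$. ∎

On the event $S\lesssim1$ we therefore have $\beta\ge8/9$ and, up to the change of sign, $X_t\to X^+$. By (11), $\sigma=t^{q+o(1)}$. Also $b=S/t\to0$, and

$$x=\sigma(\xi+y),\qquad m\sim\beta\sigma(U+S\xi)/t,\qquad \bar m-b\bar x=\sigma(U-Sy)/t .$$

All three expressions in parentheses have positive limits. For the last, the limit is $y(1+q)^2/(2q^2)$, with $y=\sqrt{2q+1}/q$. This is runaway, and part (b) is proved. ∎

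### Proof of part (c)

*A neighborhood of $X^+$ retains the path.* Take a quadratic Lyapunov function for the sink $X^+$ and a small neighborhood on which it decreases along the flow. Start there at a large date $T$.

Until the path exits, (11) gives $\sigma_t\ge\sigma_Tt/T$. The conditional expectation of the Lyapunov function rises by at most $C(t^{-2}+\sigma_{t+1}^{-2})$ at each step. Optional stopping bounds the probability of ever exiting by

$$C\big(|X_T-X^+|^2+1/T+\nu_T^2\big),\tag{13}$$

with $C$ deterministic. A path that never exits cannot be anchored, so it runs away by part (b).

*The neighborhood can be reached.* The state is continuous in the shocks, and their density is positive. It is therefore enough to find one finite sequence of shocks that makes (13) small.

Follow any path covered by part (b) to a late date. In both outcomes $G\to\infty$ and $|w|/t\to0$. From then on, choose the shocks so as to set $\xi$ at will. For bounded $\xi$, (2) gives

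$$\Delta w=t^{-1}\big[\Gamma(\xi)+O(|b|+1/t)\big]w .$$

We have $\det\Gamma(\xi)=-f((\xi^2-1)/2)$. At $\xi^+=\sqrt{2q+1}$ the trace is $\beta+1-q-a(2q+1)<0$. So for $\xi'$ slightly above $\xi^+$, the matrix $\Gamma(\xi')$ has two distinct negative eigenvalues. The eigenvector of the larger one points almost along $w^+$, the $(U,S)$ part of $X^+$. Now steer in two stages.

1. Hold $\xi=1$. The eigenvalues of $\Gamma(1)$ are $\beta\pm i\sqrt{a\beta}$, so $w$ spirals outward in small steps, while $|w|/t$ stays small. Stop when $|w|>2|w^+|$ and $w$ points almost along that eigenvector.
2. Hold $\xi=\xi'$. Then $w$ shrinks toward zero in small steps, inside a narrow cone around the eigenvector. Stop when it is close to $w^+$.

In both stages $b$ is small, so $G$ is nondecreasing by (3). Hence $\nu^2=|w|^2/G$ is small at the end. Taking $\xi'$ close to $\xi^+$, and then starting late enough, makes (13) as small as we wish. The same construction with $(\xi,U)$ replaced by $(-\xi,-U)$ gives runaway to $-\infty$.

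*Nearly optimal initial samples.* Take $t_0=T$, $x_s=T^{3/4}(s/T)^q$ for $s\le T$, and $m_s=x_{s+1}-x_s$ for $s<T$. The mistakes and the errors in both coefficients are $O(T^{-1/4})$. Riemann sums give $X_T\to X^+$ and $\nu_T^2=O(T^{-1/2})$. By (13), the probability of runaway tends to one. ∎
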